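\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\define}{\textbf}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Infinite Pendulum Networks are Universal\\ Unless Their Ports Synchronize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universality theorem for neural oscillators builds a new network for each target, with tuned weights and one-way coupling. We show that a single physical network can serve all targets. Take any connected network of pendula joined by ordinary springs, hang it from a rigid support, and attach a few port pendula, which receive the input as a torque and return the output as an angle. Nothing in this device is tunable. One chooses only the motion of the support and the unit in which signals are measured. We prove that the device approximates every causal and continuous operator if and only if the network is infinite and no two ports are cluster-synchronized. Vibrations of arbitrarily small amplitude suffice. In particular, the semi-infinite Frenkel--Kontorova chain is universal. For a finite network with $r$ unsynchronized ports and $N$ synchrony clusters, the worst-case error on Lipschitz operators and inputs is of exact order $r/N$, whatever the graph and its parameters.
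\end{abstract}

\section{Introduction}

Networks of oscillators are used in machine learning in two ways. They are simulated, as in the sequence models CoRNN and UnICORNN \cite{cornn,unicornn}, and they are built, as physical neural networks (PNNs) \cite{wright}. Lanthaler, Rusch and Mishra \cite{LRM} gave both uses a theoretical basis. They proved that every causal and continuous operator between time-dependent signals can be approximated by some \emph{neural oscillator}.

For a simulated network this is the natural statement, since weights are free. For a physical network it leaves much open. The size and the weights in \cite{LRM} depend on the target, so each task calls for a new device. The construction is also feed-forward, whereas a spring pulls on both of its ends. To imitate one-way coupling with pendula, \cite{LRM} gives the layers widely separated masses. Its authors point out that a given device need not admit such an ordering, and they ask how synchronization interacts with universality. Meanwhile, many PNNs are not trained by changing the hardware at all. In \cite{wright,furuhata} the device is fixed, and the trainable parameters are carried by the signal that drives it.

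Can one fixed network of oscillators be programmed for every task by a driving signal alone? If so, which networks can? There are reasons for doubt. The signal is chosen before the input is known, it acts on all oscillators at once, and it has no access to the springs. Our aim is to answer both questions for networks of pendula on a vibrating support.
\begin{itemize}
\item We introduce \emph{vibrated networks}. They have an arbitrary connected graph, reciprocal springs, arbitrary masses and lengths, and optional damping. They have no trainable weights, no biases and no read-out matrix.
\item We prove that a vibrated network is universal if and only if it is infinite and no two of its ports are synchronized. The targets and the norm are those of \cite{LRM}. With a single port, \emph{every} infinite network is universal.
\item We determine the worst-case error of every finite network with unsynchronized ports, up to a constant that does not depend on the network. It is governed by the number of synchrony clusters.
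\end{itemize}
The key step is an \emph{addressing Lemma}. It shows that a force common to all pendula can act on any one cluster alone, because the network can be made to compute its own addresses.

Several earlier results are close in spirit. Later work on neural oscillators, such as \cite{huang}, keeps the trainable weights. Time multiplexing lets one nonlinear device emulate a neural network \cite{stelzer,savinson}, but the weights are then supplied through modulated feedback loops or through a trainable encoding and read-out. Control systems with few inputs can interpolate or approximate maps from initial to final states \cite{CLT,AS22}. For mechanical systems see \cite{KPS}, where the number of controls grows with the number of degrees of freedom. Globally driven chains of qubits are universal quantum computers \cite{lloyd}, and \cite{hu} identifies reflection symmetry as the only obstruction for a class of such chains. Finally, the partitions that describe cluster synchronization \cite{SGP,schaub} are a known obstruction to the controllability of networks \cite{rahmani}. To our knowledge, it was not known that a fixed oscillator network with a fixed read-out can approximate all causal operators, nor which networks do so.

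\section{Vibrated Networks}
\label{sec:2}

\paragraph{General Form of Vibrated Networks.}
Let $\cV$ be a finite or countable set of sites. Site $n$ carries a pendulum with angle $y_n\in\R$, moment of inertia $\mu_n$ and inverse length $\alpha_n$. Both sequences are bounded above and below by positive constants. Sites $n\ne m$ are joined by a spring of stiffness $\kappa_{nm}=\kappa_{mn}\ge0$. We assume that the graph of nonzero springs is connected, that each site has finitely many neighbors, and that $\sup_n\sum_m\kappa_{nm}<\infty$. The spring law $\sigma\in C^\infty(\R)$ is odd, has bounded derivative, and satisfies $\sigma'(0)=1$. The damping rate is $\gamma\ge0$.

These pendula hang from one rigid support, which is translated in their plane of motion by a \define{vibration} $s\in C^\infty([0,T];\R^2)$ with $s(0)=\dot s(0)=0$. A further $r\geq1$ unit pendula, the \define{ports}, hang from fixed pivots. Port $k$ has angle $\theta_k$ and is joined by a unit spring to its \define{attachment site} $n_k$, where $n_1,\dots,n_r$ are distinct. For an input $u:[0,T]\to\R^r$, Newton's equations with unit gravity read
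\begin{subequations}
\label{eq:net}
\begin{align}
\ddot y_n+\gamma\dot y_n
&=\frac1{\mu_n}\Big(\sum_m\kappa_{nm}\,\sigma(y_m-y_n)+\sum_{k:\,n_k=n}\sigma(\theta_k-y_n)\Big)-\alpha_n\sin y_n\notag\\
&\qquad-\alpha_n\big(\ddot s_1\cos y_n+\ddot s_2\sin y_n\big),\label{eq:neta}\\
\ddot\theta_k+\gamma\dot\theta_k&=\sigma(y_{n_k}-\theta_k)-\sin\theta_k+\eta\,u_k,\\
z&=\theta/\eta .
\end{align}
\end{subequations}
All angles and velocities vanish at $t=0$. The right-hand side is globally Lipschitz on $\ell^\infty(\cV)\times\R^r$, so \eqref{eq:net} defines a map $u\mapsto z$. The number $\eta>0$ is the common unit of input and output. Only $s$ and $\eta$ may depend on the target operator, and neither may depend on $u$.

We write $Ey=(y_{n_1},\dots,y_{n_r})$ and $B\theta=\sum_k\mu_{n_k}^{-1}\theta_k\one_{\{n_k\}}$, where $\one_C$ is the indicator of $C\subset\cV$. With the ports clamped, the linearized springs are described by the bounded operator
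\[
(Ly)_n=\frac1{\mu_n}\sum_m\kappa_{nm}(y_n-y_m)+(BEy)_n .
\]

\paragraph{Cluster synchronization.}
A partition of $\cV$ is \define{balanced} if $\alpha$ is constant on each cell and, for every cell $C$, the function $L\one_C$ is constant on each cell. This is the usual condition for cluster synchronization \cite{SGP,schaub}. The orbits of a group of symmetries form a balanced partition, but not every balanced partition arises in this way. The following standard facts are proved for our setting in \textbf{SM}~\ref{app:clusters}.

\begin{lemma}
\label{lem:clusters}
There is a coarsest balanced partition, whose cells we call \define{clusters}. Each cluster is finite, and its sites all have the same graph distance from $\{n_1,\dots,n_r\}$. Call two ports \define{synchronized} if their attachment sites lie in the same cluster. If synchronized ports receive equal inputs then, for all $s$ and $\eta$, they have equal outputs and $y(t)$ is constant on each cluster.
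\end{lemma}

We denote the number of clusters by $N$. It is infinite exactly when $\cV$ is infinite. If no two ports are synchronized, each attachment site is a cluster by itself.

\subsection{Examples of Vibrated Networks}
\label{sec:ex}

\paragraph{The Frenkel--Kontorova chain.}
Take $\cV=\{1,2,\dots\}$, identical pendula, equal springs between nearest neighbors, and $\sigma(x)=x$ \cite{FK}. Attach the ports anywhere. Sites far along the chain are determined by their distance from the ports, so they are clusters. If $n\ge2$ and $\{n\}$, $\{n+1\}$ are clusters, then so is $\{n-1\}$, because $L\one_{\{n\}}$ is nonzero exactly at these three sites. Hence no two ports are synchronized.

\paragraph{Lattices.}
Attach two ports to the uniform lattice $\mathbb Z^d$. The symmetry $n\mapsto n_1+n_2-n$ exchanges them, so they are synchronized. This ceases to be true after any change in the length of pendulum $n_1$. In any network, ports are unsynchronized if their attachment sites have distinct lengths.

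\paragraph{All-to-all coupling.}
A finite complete graph with $\sigma=\sin$ gives a forced Kuramoto model with inertia. With identical pendula, equal springs and one port, it has at most two clusters, however many pendula it contains.

\section{Universality of Vibrated Networks}
\label{sec:3}

\subsection{Setting}

\paragraph{Input signal.}
We use the maximum norm $|\cdot|$ on $\R^r$, and $\|\cdot\|$ denotes the supremum over time or over sites. As in \cite{LRM}, signals belong to
\[
C_0=\{u\in C([0,T];\R^r)\;:\;u(0)=0\},
\]
and are extended by zero to negative times. Inputs and outputs of different dimensions are covered by padding with zeros.

\paragraph{Operators of interest.}
An operator $\Phi:C_0\to C_0$ is \define{causal} if $\Phi(u)(t)$ depends only on $u|_{[0,t]}$. Continuity refers to $\|\cdot\|$. We call a network \define{universal} if, for every causal and continuous $\Phi$, every compact $K\subset C_0$ and every $\epsilon>0$, there are $s$ and $\eta$ for which the output of \eqref{eq:net} satisfies
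\begin{equation}
\label{eq:goal}
\sup_{t\in[0,T]}|\Phi(u)(t)-z(t)|\le\epsilon,\qquad\forall\,u\in K .
\end{equation}
The network and its ports are fixed before $\Phi$, $K$ and $\epsilon$ are given.

\subsection{Universal approximation Theorem}

\begin{theorem}[Characterization of universal networks]
\label{thm:main}
A vibrated network is universal if and only if it is infinite and no two of its ports are synchronized. In that case, given $\Phi$, $K$ and $\epsilon$, there is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$ and all $\delta>0$, the bound \eqref{eq:goal} is achieved by a vibration with $\|s\|\le\delta$.
\end{theorem}

Thus the semi-infinite chain is universal for any number and placement of ports. The uniform lattice is universal with one port, but not with two.

For finite networks the same construction gives a sharp rate. Let $K_1\subset C_0$ be the set of $1$-Lipschitz signals, and put
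\[
\mathcal E=\sup_\Phi\;\inf_{s,\eta}\;\sup_{u\in K_1}\|\Phi(u)-z\|,
\]
where $\Phi$ ranges over all causal $1$-Lipschitz operators $C_0\to C_0$.

\begin{theorem}[Finite networks]
\label{thm:rate}
Consider a finite network with $N$ clusters and $r$ ports, no two of them synchronized. Let $J=\lfloor N/r\rfloor$. Then
\[
\mathcal E\ge\frac{T}{8J+16},\qquad\text{and}\qquad
\mathcal E\le\frac{5T(1+T)}{J}\quad\text{if }J\ge T .
\]
\end{theorem}

For fixed $T$, accuracy $\epsilon$ therefore needs of the order of $r/\epsilon$ clusters, and any network with unsynchronized ports and that many clusters achieves it. A chain with a port at one end has as many clusters as pendula, so no graph of the same size beats it by more than a constant factor.

\begin{remark}
\label{rem:fast}
The vibration can be small, but it must be fast. By Gronwall's inequality, $u\mapsto z$ has Lipschitz constant at most $T\exp(c(T+\|\ddot s\|_{L^1}))$, where $c$ depends only on the network. No bound on the acceleration is therefore compatible with universality.
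\end{remark}

\subsection{Outline of the Proof}

We pass from \eqref{eq:net} to a sequence of increasingly convenient systems, each of which can be imitated by the previous one. All of them start from the zero state. The proofs are given in the \textbf{SM}. Throughout, $K\subset C_0$ is compact, scalar functions act on $\ell^\infty(\cV)$ site by site, and
\[
\cD=\partial_t^2+\gamma\partial_t+2
\]
is the linearized operator of a port.

\paragraph{Vibrations produce an arbitrary common force.}
A \define{control} is a function $\phi(t,a,x)$ that is piecewise constant in $t$, with values in $C_c^\infty(\R^2)$. Consider
\begin{equation}
\label{eq:ctrl}
\ddot x+\gamma\dot x=-Lx+Bz+\phi(t,\alpha,x),\qquad \cD z=Ex+u .
\end{equation}

\begin{lemma}
\label{lem:vib}
For every control $\phi$ and $\epsilon>0$ there is $\eta_0>0$ with the following property. For all $\eta\in(0,\eta_0]$ and $\delta>0$, some vibration with $\|s\|\le\delta$ makes the outputs of \eqref{eq:net} and \eqref{eq:ctrl} differ by at most $\epsilon$, for all $u\in K$.
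\end{lemma}

The proof, in \textbf{SM}~\ref{app:vib}, iterates Kapitza averaging \cite{kapitza,bullo} in the manner of the saturation arguments of \cite{AS05,KPS}.

\paragraph{Common forces perform instantaneous operations.}
We next allow a state $(q,P)\in\ell^\infty(\cV)^2$ to jump by the operations
\begin{align}
P&\mapsto P+\varphi(\alpha,q), \tag{G1}\label{G1}\\
q&\mapsto q+\varphi(\alpha,P), \tag{G2}\label{G2}\\
P&\mapsto P-cLq, \tag{G3}\label{G3}
\end{align}
where $\varphi\in C^\infty(\R^2)$ and $c\ge0$. A \define{global program} is a finite list of such operations, performed at prescribed times in $[0,T)$. Several may be performed in succession at the same time. The ports do not jump. Between operations the system \define{holds}:
\begin{equation}
\label{eq:hold}
\dot q=0,\qquad \dot P=e^{\gamma t}(Bz-Lq),\qquad \cD z=Eq+u .
\end{equation}

\begin{lemma}
\label{lem:global}
For every global program and $\epsilon>0$ there is a control for which the output of \eqref{eq:ctrl} differs from that of the program by at most $\epsilon$, for all $u\in K$.
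\end{lemma}

This is proved in \textbf{SM}~\ref{app:global}, with $q=x$ and $P=e^{\gamma t}\dot x$. Small-time shears such as \eqref{G1} and \eqref{G2} are a known tool for mechanical systems \cite{KPS}. Operation \eqref{G3} magnifies all angles by a large factor $\lambda$ for a time of order $\lambda^{-2}$. This is long enough for the sites to act on each other, but too short to move the ports.

\paragraph{The network computes its own addresses.}
A \define{local program} is defined like a global one, except that \eqref{G1} and \eqref{G2} are replaced by the \define{local shears}
\[
P\mapsto P+\one_C\,\psi(q),\qquad q\mapsto q+\one_C\,\psi(P),
\]
where $C$ is any cluster and $\psi\in C^\infty(\R)$.

\begin{lemma}[Addressing Lemma]
\label{lem:address}
For every local program there is a global program with exactly the same output for all $u\in K$.
\end{lemma}

The idea is as follows. If all pendula are turned through the same angle, only the springs to the ports are stretched. This marks the attachment sites. Turning the marked sites then marks their neighbors, and so on. In \textbf{SM}~\ref{app:address} we show that this process carries out the color refinement algorithm, whose limit is the partition into clusters. The color of a site is kept as a large offset in its momentum, which a common nonlinear operation can recognize.

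\paragraph{Local programs realize polynomial feedback.}
Let $J\geq1$ be an integer, $h=T/J$ and $t_j=jh$. A \define{sampled feedback with $J$ steps} divides each $[t_j,t_{j+1})$, $0\le j<J$, into finitely many intervals $\Delta$, and assigns to each a polynomial map $F_\Delta:(\R^r)^j\to\R^r$. Its output is the solution of
\begin{equation}
\label{eq:fb}
\cD z=u+F_\Delta(M_1,\dots,M_j)\ \text{ on }\Delta,\qquad M_i=\int_0^{t_i}e^{\gamma t}z(t)\,dt .
\end{equation}

\begin{lemma}
\label{lem:local}
If no two ports are synchronized and $N\ge rJ$, then every sampled feedback with $J$ steps has exactly the same output as some local program.
\end{lemma}

The proof, in \textbf{SM}~\ref{app:local}, selects individual couplings by sign flips, as in dynamical decoupling \cite{VKL}. It stores each sample in the momenta of $r$ unused clusters. Reading a sample acts back on these clusters, as reciprocity demands. However, it changes only their positions, which carry no information. This takes the place of the mass ordering in \cite{LRM}.

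\paragraph{Polynomial feedback approximates causal operators.}
Let $\varpi_u$ be the modulus of continuity of $u$. The next result, proved in \textbf{SM}~\ref{app:fb}, follows the plan of the fundamental Lemma of \cite{LRM}: reconstruct the past of $u$ from finitely many linear measurements, then apply $\Phi$.

\begin{lemma}
\label{lem:fb}
Let $J\ge T$. There is a map $u\mapsto\hat u$ of $C_0$ into itself, with $\|u-\hat u\|\le\varpi_u(5h)$, such that the following holds. For every causal and continuous $\Phi$ and every $\epsilon>0$, some sampled feedback with $J$ steps satisfies
\[
\|z-\Phi(\hat u)\|\le T\|u-\hat u\|+\epsilon,\qquad\forall\,u\in K .
\]
\end{lemma}

\paragraph{Combining the ingredients.}
The five lemmas give the positive statements of both theorems. The negative statements follow from Lemma~\ref{lem:clusters} and from a Borsuk--Ulam argument of the kind used for nonlinear widths \cite{DHM}. See \textbf{SM}~\ref{app:main}.

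\section{Discussion}

We asked whether one physical network of oscillators can be universal, with all task-specific information placed in a driving signal. For pendula on a vibrating support, Theorem~\ref{thm:main} gives a complete answer. No layers, one-way couplings, mass ordering, disorder or trained read-out are needed. This supports the practice of training a PNN through its drive, at least as far as expressivity is concerned.

For this model, the results also answer the question in \cite{LRM} about synchronization. There it was suggested as a possible source of feed-forward structure. Here no such structure is required, and cluster synchronization appears instead as the limit on what a network can do. Synchronized ports rule out universality. Synchronized interior sites count as a single oscillator, and by Theorem~\ref{thm:rate} no other feature of the network affects the order of the worst-case error.

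The theorems have clear limitations. They count oscillators, and say nothing about the length of a description of the vibration. Our vibrations come from nested high-frequency limits, depend on the parameters of the network, and are not proposed for use in an experiment. Remark~\ref{rem:fast} shows that large accelerations are unavoidable, but we do not know how large they must be. The unit $\eta$ depends on the target and may be very small, and we do not treat noise. The horizon is finite, the damping rate is uniform, and the ports are not vibrated. We use both directions of planar motion, and leave open whether one direction suffices. Finally, we do not address whether a good vibration can be found by training.

\begin{thebibliography}{99}
\small
\bibitem{AS05} A. Agrachev and A. Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.} 7, 2005.
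\bibitem{AS22} A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. \emph{J. Dyn. Control Syst.} 28, 2022.
\bibitem{FK} O. M. Braun and Y. S. Kivshar. \emph{The Frenkel--Kontorova Model}. Springer, 2004.
\bibitem{bullo} F. Bullo. Averaging and vibrational control of mechanical systems. \emph{SIAM J. Control Optim.} 41, 2002.
\bibitem{CLT} C. Cuchiero, M. Larsson and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.} 2, 2020.
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{furuhata} G. Furuhata, T. Niiyama and S. Sunada. Physical deep learning based on optimal control of dynamical systems. \emph{Phys. Rev. Applied} 15, 2021. arXiv:2012.08761.
\bibitem{hu} H.-Y. Hu, A. McClain Gomez, L. Chen, et al. Universal dynamics with globally controlled analog quantum simulators. arXiv:2508.19075.
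\bibitem{huang} Z. Huang, K. M. Zuev, Y. Xia and M. Beer. Upper generalization bounds for neural oscillators. arXiv:2603.09742.
\bibitem{kapitza} P. L. Kapitza. Dynamic stability of a pendulum with an oscillating point of suspension. \emph{Zh. Eksp. Teor. Fiz.} 21, 1951.
\bibitem{KPS} B. Kazandjian, E. Pozzoli and M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960.
\bibitem{LRM} S. Lanthaler, T. K. Rusch and S. Mishra. Neural oscillators are universal. \emph{NeurIPS}, 2023. arXiv:2305.08753.
\bibitem{lloyd} S. Lloyd. A potentially realizable quantum computer. \emph{Science} 261, 1993.
\bibitem{rahmani} A. Rahmani, M. Ji, M. Mesbahi and M. Egerstedt. Controllability of multi-agent systems from a graph-theoretic perspective. \emph{SIAM J. Control Optim.} 48, 2009.
\bibitem{cornn} T. K. Rusch and S. Mishra. Coupled oscillatory recurrent neural network (coRNN). \emph{ICLR}, 2021.
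\bibitem{unicornn} T. K. Rusch and S. Mishra. UnICORNN: a recurrent model for learning very long time dependencies. \emph{ICML}, 2021.
\bibitem{savinson} B. Savinson, D. J. Norris, S. Mishra and S. Lanthaler. Universality of physical neural networks with multivariate nonlinearity. arXiv:2509.05420.
\bibitem{schaub} M. T. Schaub, N. O'Clery, Y. N. Billeh, J.-C. Delvenne, R. Lambiotte and M. Barahona. Graph partitions and cluster synchronization in networks of oscillators. \emph{Chaos} 26, 2016.
\bibitem{stelzer} F. Stelzer, A. R\"ohm, R. Vicente, I. Fischer and S. Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. \emph{Nat. Commun.} 12, 2021.
\bibitem{SGP} I. Stewart, M. Golubitsky and M. Pivato. Symmetry groupoids and patterns of synchrony in coupled cell networks. \emph{SIAM J. Appl. Dyn. Syst.} 2, 2003.
\bibitem{unser} M. Unser and T. Blu. Cardinal exponential splines: Part I. \emph{IEEE Trans. Signal Process.} 53, 2005.
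\bibitem{VKL} L. Viola, E. Knill and S. Lloyd. Dynamical decoupling of open quantum systems. \emph{Phys. Rev. Lett.} 82, 1999.
\bibitem{wright} L. G. Wright, T. Onodera, M. M. Stein, T. Wang, D. T. Schachter, Z. Hu and P. L. McMahon. Deep physical neural networks trained with backpropagation. \emph{Nature} 601, 2022.
\end{thebibliography}

\appendix
\newpage
\begin{center}
{\bf Supplementary Material for:}\\
Infinite Pendulum Networks are Universal Unless Their Ports Synchronize
\end{center}

\section{Clusters and color refinement}
\label{app:clusters}

Let $d(n)$ be the graph distance from $n$ to $\{n_1,\dots,n_r\}$, and let $\cV_j=\{n:d(n)\ge j\}$. The complement of $\cV_j$ is finite. Set $\pi_0=\{\cV\}$, and let $\pi_{j+1}$ be the partition into the joint level sets of the functions
\begin{equation}
\label{eq:refine}
\one_C\ \text{ and }\ L\one_C\quad(C\in\pi_j),\qquad \alpha\,\one_{\cV\setminus\cV_j}.
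\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:clusters}]
\textbf{Step 1: (The partitions $\pi_j$)}
We claim that $\cV_j$ is empty or a cell of $\pi_j$. In particular, $\pi_j$ has finitely many cells. The claim holds for $j=0$. Suppose it holds for $j$. A site in $\cV_{j+1}$ is not an attachment site, and all its neighbors lie in $\cV_j$. Hence every $L\one_C$, $C\in\pi_j$, vanishes there. A site with $d(n)=j$ is an attachment site or has a neighbor outside $\cV_j$, so $(L\one_{\cV_j})_n>0$. This proves the claim for $j+1$.

\textbf{Step 2: (The limit)}
Let $\pi_\infty$ be the common refinement of all $\pi_j$. By Step 1, $d$ is constant on its cells, which are therefore finite. On each finite set $\cV\setminus\cV_i$ the partitions $\pi_j$ eventually stop changing. Thus
\begin{equation}
\label{eq:stable}
\text{each cell of $\pi_\infty$ is a cell of $\pi_j$ for all large $j$.}
\end{equation}
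Together with \eqref{eq:refine}, this shows that $\pi_\infty$ is balanced.

If $\pi$ is any balanced partition, then $L$ preserves the space of bounded functions that are constant on the cells of $\pi$. Indeed, each row of $L$ has finitely many nonzero entries, so it suffices to check indicators. By induction, $\pi$ refines every $\pi_j$. Hence $\pi_\infty$ is the coarsest balanced partition.

\textbf{Step 3: (Invariance)}
Consider the closed subspace of pairs $(y,\theta)$ in which $y$ has a constant value $y_C$ on each cluster $C$, and synchronized ports have equal angles. On this subspace, for $n\in C$,
\[
\frac1{\mu_n}\sum_m\kappa_{nm}\sigma(y_m-y_n)=-\sum_{D\ne C}(L\one_D)_n\,\sigma(y_D-y_C),
\]
which depends only on $C$. A cluster that contains an attachment site contains only attachment sites. These have the same $\mu_n$, because $(L\one_\cV)_{n_k}=1/\mu_{n_k}$. Hence the right-hand side of \eqref{eq:net} maps the subspace into itself whenever synchronized ports receive equal inputs. The solution starts from zero, so it stays in the subspace.
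\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:rate}}

All estimates below are uniform in $u\in K$. When two solutions are compared, Gronwall's inequality is applied up to the first time at which they differ by $1/2$. The resulting bound then shows that this time is not reached.

\subsection{Proof of Lemma \ref{lem:vib}}
\label{app:vib}

\begin{proof}
Let $I\subset(0,\infty)$ be a compact interval containing all $\alpha_n$. For a field $g(t,a,y)$, let $\Sigma(g)$ be the system \eqref{eq:net} with the vibration term $-\alpha_n(\ddot s_1\cos y_n+\ddot s_2\sin y_n)$ replaced by $g(t,\alpha_n,y_n)$.

\textbf{Step 1: (Small signals)}
Put $g_\eta=a\sin y+\eta\,\phi(t,a,y/\eta)$. If $(y,\theta)$ solves $\Sigma(g_\eta)$, then $(y,\theta)/\eta$ solves \eqref{eq:ctrl} up to an additional force. This force is $O(\eta)$ on bounded sets, because $\eta^{-1}\sigma(\eta x)$ and $\eta^{-1}\sin(\eta x)$ both equal $x+O(\eta)$ there. The solutions of \eqref{eq:ctrl} are bounded and its right-hand side is Lipschitz. By Gronwall's inequality, for all sufficiently small $\eta$ the two outputs differ by at most $\epsilon/2$, and $\|y\|\le1/2$ on $[0,T]$.

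Fix such an $\eta$. Call $g$ \emph{attainable} if the output of $\Sigma(g)$ can be approximated arbitrarily well by outputs of \eqref{eq:net} with $\|s\|$ arbitrarily small. It remains to show that $g_\eta$ is attainable.

\textbf{Step 2: (Averaging)}
Let $g$ and $\chi$ be smooth real fields, $2\pi$-periodic in $y$. We claim that, as $\nu\to\infty$,
\begin{equation}
\label{eq:avg}
\text{the angles of }\ \Sigma\big(g+\sqrt2\,\partial_t[\chi\sin\nu t]\big)\ \text{ converge uniformly to those of }\ \Sigma\big(g-\tfrac12\partial_y\chi^2\big).
\end{equation}
Set $v=\dot y-\sqrt2\,\chi(t,\alpha,y)\sin\nu t$ and $X=(y,v,\theta,\dot\theta)$. Then $X(0)=0$ and, since $2\sin^2\nu t=1-\cos2\nu t$,
\[
\dot X=f_0(t,X)+\sin(\nu t)f_1(t,X)+\cos(2\nu t)f_2(t,X).
\]
Here $f_0$ is the vector field of the second system in \eqref{eq:avg}, including the input, and
\[
f_1=\sqrt2\,\big(\chi,\,-v\,\partial_y\chi-\gamma\chi,\,0,\,0\big),\qquad f_2=\big(0,\,\chi\,\partial_y\chi,\,0,\,0\big).
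\]
The solution $\bar X$ for $f_0$ alone is bounded. While $X$ is within $1/2$ of $\bar X$, the derivative $\dot X$ is bounded independently of $\nu$. An integration by parts then shows that the time integrals of the two oscillatory terms are $O(1/\nu)$. Gronwall's inequality gives $\|X-\bar X\|=O(1/\nu)$, which proves \eqref{eq:avg}.

Applying \eqref{eq:avg} repeatedly, we may replace any field
\begin{equation}
\label{eq:avg2}
g-\tfrac12\partial_y\sum_{i=1}^m\chi_i^2\qquad\text{by}\qquad g+\sqrt2\sum_{i=1}^m\partial_t[\chi_i\sin\nu_it]
\end{equation}
with arbitrarily small error, by taking $\nu_1,\dots,\nu_m$ successively large.

\textbf{Step 3: (Polynomial fields)}
Write $w=ae^{\mathrm{i}y}$, so that the vibration term is $-\ddot s_1\Re w-\ddot s_2\Im w$. Let $\cT_j$ be the space of finite sums of fields
\[
\Re\big(c(t)\,w^{2k}\bar w^{2l}\big),\qquad k>l\ge0,\quad k+l\le j,\quad c\in C^\infty([0,T];\mathbb C).
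\]
Both $\partial_t$ and multiplication by smooth real functions of $t$ preserve $\cT_j$, and $\partial_y$ multiplies the coefficient $c$ by $2\mathrm{i}(k-l)\ne0$. If $m_1,m_2$ are monomials in $w,\bar w$, their moduli do not depend on $y$. Hence
\begin{equation}
\label{eq:square}
-\partial_y\Re(c\,m_1\bar m_2)=-\tfrac12\partial_y(\chi_1^2+\chi_2^2),\qquad\text{where }\ \chi_1+\mathrm{i}\chi_2=c\,m_1+m_2 .
\end{equation}

Every field in $\cT_1$ has the form \eqref{eq:square} with $m_1=w$ and $m_2=\bar w$. Then $\chi_1,\chi_2$ are real-linear in $w$. The replacement \eqref{eq:avg2}, with $g=0$, is therefore the vibration term for a velocity
\[
\dot s=c_1(t)\sin\nu_1t+c_2(t)\sin\nu_2t,
\]
where $c_1,c_2$ are smooth, $\R^2$-valued and independent of $\nu_1,\nu_2$. With $s(0)=0$ we get $\|s\|=O(1/\nu_1+1/\nu_2)$. So all fields in $\cT_1$ are attainable.

Now consider a term with $k+l=j+1\ge2$. It has the form \eqref{eq:square} with $(m_1,m_2)=(w^{2k},w^{2l})$ if $l\ge1$, and with $(m_1,m_2)=(w^{2j},\bar w^2)$ if $l=0$. In both cases $\chi_1,\chi_2\in\cT_j$. By \eqref{eq:avg2}, every field in $\cT_{j+1}$ can be replaced by one in $\cT_j$ with arbitrarily small error. By induction, all fields in $\bigcup_j\cT_j$ are attainable.

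\textbf{Step 4: (Conclusion)}
The map $(a,y)\mapsto w^2$ is a diffeomorphism from a neighborhood of $I\times[-1,1]$ onto an open subset of the plane. So every smooth function is a $C^1$-limit on $I\times[-1,1]$ of real-valued polynomials in $w^2,\bar w^2$, and the $y$-derivatives of these polynomials lie in $\bigcup_j\cT_j$. Apply this to $y$-antiderivatives of the finitely many functions $g_\eta(t,\cdot,\cdot)$, and smooth the jumps in $t$. We obtain $g\in\bigcup_j\cT_j$ for which
\[
\int_0^T\sup_{I\times[-1,1]}|g-g_\eta|\,dt
\]
is as small as we like. The solutions of $\Sigma(g_\eta)$ satisfy $\|y\|\le1/2$. Gronwall's inequality, with the Lipschitz constant of $\Sigma(g_\eta)$, shows that the solutions of $\Sigma(g)$ are arbitrarily close to them. Hence $g_\eta$ is attainable.
\end{proof}

\subsection{Proof of Lemma \ref{lem:global}}
\label{app:global}

\begin{proof}
Write $(q,p)=(x,\dot x)$ in \eqref{eq:ctrl}. Let $G$ be a map of $\ell^\infty(\cV)^2$ into itself that is Lipschitz on bounded sets. We call $G$ \emph{instantaneous} if, for all $R,\delta>0$, there is a control of duration at most $\delta$ with the following property. For all initial states and inputs bounded by $R$, the pair $(q,p)$ ends within $\delta$ of its image under $G$, while $(z,\dot z)$ stays within $\delta$ of its initial value. Compositions of instantaneous maps are instantaneous.

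\textbf{Step 1: (Kicks)}
For smooth $\varphi$, the kick $p\mapsto p+\varphi(\alpha,q)$ is instantaneous. Cut off $\varphi$ outside $I\times[-R-1,R+1]$, and apply the control $\varphi/\tau$ for a time $\tau$. The total impulse is bounded, so the state is bounded uniformly in $\tau\le1$. Hence $x$, $z$ and $\dot z$ change by $O(\tau)$, and $\dot x(\tau)=p+\varphi(\alpha,q)+O(\tau)$.

\textbf{Step 2: (Free flight)}
Let $\phi=0$ for a time $\tau\le1$. Suppose that the input and the initial port variables are bounded by $R$. Put $\Lambda=R+\|q\|+\tau\|p\|$ and $t_\gamma=\int_0^te^{-\gamma t'}dt'$. We have
\[
x(t)=q+t_\gamma\,p+\int_0^t(t-t')_\gamma\,(Bz-Lx)(t')\,dt',
\]
and a similar equation for $z$. Gronwall's inequality gives $\|x\|+|z|=O(\Lambda)$ on $[0,\tau]$. Substituting back, $(z,\dot z)$ moves by $O(\tau\Lambda)$, and
\begin{equation}
\label{eq:flight}
\begin{aligned}
x(\tau)&=q+\tau_\gamma\,p+O(\tau^2\Lambda),\\
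\dot x(\tau)&=e^{-\gamma\tau}p-\tau_\gamma Lq+O\big(\tau R+\tau^2\|p\|+\tau^2\Lambda\big).
\end{aligned}
\end{equation}
The constants depend only on the network.

We will place such a flight between two instantaneous maps that depend on $\tau$. Suppose that, as $\tau\to0$, the composite converges to $G$ and the motion of the ports tends to zero, uniformly for bounded states and inputs. Then $G$ is instantaneous: first fix a small $\tau$, then implement the two maps accurately enough.

\textbf{Step 3: (Dilations)}
For $\lambda>0$, the map $D_\lambda(q,p)=(\lambda q,p/\lambda)$ is instantaneous. Kick $p$ to $p'=p+(\lambda-1)q/\tau_\gamma$, and fly for a time $\tau$. Here $\Lambda=O(1)$, so
\[
x=\lambda q+\tau_\gamma p+O(\tau^2),\qquad \dot x=e^{-\gamma\tau}p'+O(\tau).
\]
A second kick, by $-e^{-\gamma\tau}(\lambda-1)x/(\lambda\tau_\gamma)$, leaves the velocity $e^{-\gamma\tau}p/\lambda+O(\tau)$.

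\textbf{Step 4: (Shears and springs)}
Apply $D_\lambda$, fly for a time $\tau$, and apply $D_{1/\lambda}$. We use \eqref{eq:flight} in two regimes.
\begin{itemize}
\item If $\lambda=\sqrt\tau$, then $\Lambda=O(1)$, and the result is $(q+p,\,p)+O(\tau)$.
\item If $\lambda=\sqrt{c/\tau}$ with $c>0$, then $\Lambda=O(\tau^{-1/2})$, and the result is $(q,\,p-cLq)+O(\sqrt\tau)$.
\end{itemize}
In both cases the ports move by $O(\sqrt\tau)$, so both limits are instantaneous. Placing $(q,p)\mapsto(q+p,p)$ between two kicks $p\mapsto p-q$ gives the quarter turn $(q,p)\mapsto(p,-q)$, whose inverse is its third power. Conjugating kicks by the quarter turn gives all shears $q\mapsto q+\varphi(\alpha,p)$.

At a fixed time $t$, the substitution $P=e^{\gamma t}p$ only rescales $\varphi$ and $c$. Thus \eqref{G1}--\eqref{G3} are instantaneous.

\textbf{Step 5: (Holding)}
Let $X=(q,p,z,\dot z)$ and $U=(0,0,0,u)$. In these variables \eqref{eq:hold} reads $\dot X=A_0X+U$, with $A_0$ a bounded, time-independent operator. Free flight reads $\dot X=(A_0+A_1)X+U$, with $A_1X=(p,0,0,0)$. Apply the instantaneous shear $X\mapsto X-\tau A_1X$, and then fly for a time $\tau$. The result is
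\[
X+\tau A_0X+\int_t^{t+\tau}U\,dt'+O\big(\tau^2(\|X\|+\|u\|)\big).
\]
Holding for a time $\tau$ has the same expansion, and both maps have Lipschitz constant $1+O(\tau)$. Repeating this cycle therefore reproduces any holding interval with error $O(\tau)$.

\textbf{Step 6: (Conclusion)}
By Step 5, the program is approximated by a finite schedule of instantaneous maps, at times in $[0,T)$, with free flight in between. Fix this schedule. Its trajectories are bounded. Replace the map scheduled at each time by a control of duration at most $\delta$, and shorten the following flight accordingly. During this time the scheduled trajectory moves by $O(\delta)$, and the controlled ports move by at most $\delta$. There are finitely many maps and flights, each Lipschitz on bounded sets. So the error in the output tends to zero with $\delta$, uniformly on $[0,T]$.
\end{proof}

\subsection{Proof of the Addressing Lemma \ref{lem:address}}
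\label{app:address}

\begin{proof}
We use the partitions $\pi_j$ of \textbf{SM}~\ref{app:clusters}. A \emph{labelling} of $\pi_j$ is a function $\xi:\cV\to\R$ whose level sets are exactly the cells of $\pi_j$. It takes finitely many values. So every function that is constant on these cells equals $\varphi(\xi)$ for some smooth $\varphi$.

\textbf{Step 1: (Writing the labels)}
We claim that, for every $j$ and every labelling $\xi$ of $\pi_j$, finitely many operations \eqref{G1}--\eqref{G3} take $(0,0)$ to $(0,\xi)$. For $j=0$, use \eqref{G1} with constant $\varphi$.

Suppose the claim holds for $j$. The vector $((L\one_C)_n)_{C\in\pi_j}$ vanishes for $n\in\cV_{j+1}$, so it takes finitely many values. Choose a labelling $\xi=\sum_C\xi_C\one_C$ of $\pi_j$ such that $L\xi=\sum_C\xi_CL\one_C$ distinguishes these values. This only requires $(\xi_C)$ to avoid finitely many hyperplanes. By \eqref{eq:refine}, the joint level sets of $\xi$, $L\xi$ and $\alpha\one_{\cV\setminus\cV_j}$ are the cells of $\pi_{j+1}$. Hence, for $(c_1,c_2)$ outside finitely many lines,
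\[
\xi'=-L\xi+c_1\xi+c_2\,\alpha\one_{\cV\setminus\cV_j}
\]
is a labelling of $\pi_{j+1}$. Let $\xi''$ be an arbitrary labelling of $\pi_{j+1}$. We perform
\[
(0,\xi)\xrightarrow{\rm G2}(\xi,\xi)\xrightarrow{\rm G3}(\xi,\xi-L\xi)\xrightarrow{\rm G1}(\xi,\xi')
\xrightarrow{\rm G2}(\xi'',\xi')\xrightarrow{\rm G1}(\xi'',\xi'')\xrightarrow{\rm G2}(0,\xi'').
\]
The third operation is allowed because $\one_{\cV\setminus\cV_j}$ is a function of $\xi$. The fourth is allowed because $\xi''-\xi$ is a function of $\xi'$, and the fifth because $\xi'$ is a function of $\xi''$. This proves the claim.

\textbf{Step 2: (Using the labels)}
Let a local program be given. Its states $(q,P)$, including those between simultaneous operations, are bounded by some $R>0$ for $u\in K$. Its local shears involve finitely many clusters. By \eqref{eq:stable}, these are all cells of one $\pi_j$. Choose a labelling $\xi$ of $\pi_j$ whose values are at least $4R$ apart, and prepare $(0,\xi)$ at time $0$.

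The global program represents the state $(q,P)$ of the local program by $(q,P+\xi)$. Operation \eqref{G3} and holding respect this representation, since their increments do not involve $P$. The local shear $q\mapsto q+\one_C\psi(P)$ is \eqref{G2} for a smooth $\varphi$, independent of $\alpha$, with
\[
\varphi(x)=\psi(x-\xi_C)\ \text{ if }|x-\xi_C|\le R,\qquad \varphi(x)=0\ \text{ if }|x-\xi_C|\ge2R .
\]
This requires only $\|P\|\le R$.

For $P\mapsto P+\one_C\psi(q)$, first add $4R$ to $q$ on $C$, by a shear of the kind just constructed. Then apply \eqref{G1} with $\varphi(x)=\psi(x-4R)$ for $|x-4R|\le R$, and $\varphi(x)=0$ for $|x|\le R$. The new $P$ is a state of the local program, so it is again bounded by $R$. We can therefore subtract $4R$ from $q$ on $C$.

The two programs have the same $q$ whenever they hold, and hence the same output.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
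\label{app:local}

\begin{proof}
\textbf{Step 1: (Cluster coordinates)}
Each attachment site is a cluster, so the state of a local program is always constant on clusters. Let $\mu(C)=\sum_{n\in C}\mu_n$, and let $q_C,P_C$ be the values of $q,P$ on $C$, multiplied by $\sqrt{\mu(C)}$. In these coordinates $L$ is a symmetric matrix, with
\[
L_{CD}=-\big(\mu(C)\mu(D)\big)^{-1/2}\sum_{n\in C,\,m\in D}\kappa_{nm}\qquad(C\ne D).
\]
Call $C\ne D$ adjacent if $L_{CD}\ne0$. This graph of clusters is connected, and each cluster has finitely many neighbors. Local shears keep their form in the new coordinates. The linear ones generate $SL_2(\R)$ on each pair $(q_C,P_C)$.

\textbf{Step 2: (Operations on several clusters)}
Let $S$ be a finite connected set of clusters. We claim that, on states supported in $S$, each of the following maps is a finite composition of local shears and \eqref{G3}:
\begin{equation}
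\label{eq:ops}
(q,P)\mapsto(A^{-\top}q,\,AP),\qquad q\mapsto q+\nabla V(P),\qquad P\mapsto P+\nabla V(q).
\end{equation}
Here $A\in GL(\R^S)$, and $V$ is any polynomial on $\R^S$.

Let $\varsigma$ be a diagonal matrix of signs, equal to $1$ outside $S$. The map $(q,P)\mapsto(\varsigma q,\varsigma P)$ is a composition of local shears, and it conjugates \eqref{G3} to $P\mapsto P-c\,\varsigma L\varsigma q$. Fix adjacent $C,D\in S$ and a sign $\pm$. Compose these maps over all $\varsigma$ with $\varsigma_C\varsigma_D=\pm1$. Their increments add. For $D'\in S$ and any cluster $C'\ne D'$, the sum of $\varsigma_{C'}\varsigma_{D'}$ over these $\varsigma$ vanishes unless $\{C',D'\}=\{C,D\}$. The diagonal terms can be removed by local shears. Since $L_{CD}\neq0$ and both signs are available, we obtain
\[
P_C\mapsto P_C+bq_D,\quad P_D\mapsto P_D+bq_C,\qquad\text{for every }b\in\R .
\]
Conjugation by the quarter turn at $D$ changes this into $P_C\mapsto P_C+bP_D$, $q_D\mapsto q_D-bq_C$. This is the first map in \eqref{eq:ops}, with $A=\mathrm{Id}+b\,e_Ce_D^\top$. Commutators along paths in $S$ give these matrices for all $C\ne D$ in $S$, and they generate $SL(\R^S)$. Local dilations supply the invertible diagonal matrices, so we obtain all of $GL(\R^S)$.

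Given $0\ne\omega\in\R^S$, choose $A$ whose row $C$ is $\omega^\top$. Conjugating a local shear at $C$ by the corresponding map gives $q\mapsto q+\omega\,\psi(\omega\cdot P)$. Every polynomial is a linear combination of powers of linear forms, so these shears compose to give the second map in \eqref{eq:ops}. Conjugation by the quarter turn at every cluster of $S$ gives the third.

\textbf{Step 3: (The program)}
Choose $rJ$ distinct clusters, including the attachment sites, and arrange them in blocks $0,\dots,J-1$ of size $r$. Block $0$ consists of $n_1,\dots,n_r$. Write $(q^i,P^i)\in\R^r\times\R^r$ for the coordinates of block $i$. Let $S$ be a finite connected set of clusters containing all blocks and their neighbors, and let $L_S$ be the $S\times S$ submatrix of $L$. With $H=\mathrm{diag}(\mu_{n_k}^{-1/2})$, the force $Eq$ on the ports is $Hq^0$, and $Bz$ is the vector $Hz$ in block $0$.

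We maintain the following invariant at the beginning $t$ of each interval $\Delta\subset[t_j,t_{j+1})$. The state is supported in blocks $0,\dots,j$, and
\begin{equation}
\label{eq:inv}
q^0=0,\qquad P^0=H\int_0^te^{\gamma t'}z(t')\,dt',\qquad P^i=HM_i\quad(1\le i\le j).
\end{equation}
Nothing is required of $q^1,\dots,q^j$. The invariant holds at $t=0$. For the interval $\Delta$, put
\[
V(P)=P^0\cdot H^{-1}F_\Delta(H^{-1}P^1,\dots,H^{-1}P^j),\qquad c=\int_\Delta e^{\gamma t}dt,
\]
and use \eqref{eq:ops} as follows.
\begin{enumerate}
\item Apply $q\mapsto q+\nabla V(P)$. Now $Hq^0=F_\Delta(M_1,\dots,M_j)$.
\item Hold during $\Delta$. The ports obey \eqref{eq:fb}. The vector $P$ changes by $-cLq$ and, in block $0$, also by $H\int_\Delta e^{\gamma t}z\,dt$. By the choice of $S$, we have $Lq=L_Sq$, so the state is still supported in $S$.
\item Apply $P\mapsto P+cL_Sq$. This is allowed because $L_S$ is symmetric. It restores every momentum outside block $0$, and leaves $P^0$ as in \eqref{eq:inv}.
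\item Apply $q\mapsto q-\nabla V(P)$. This restores $q^0=0$, because $P^1,\dots,P^j$ have their previous values. Otherwise it changes only $q^1,\dots,q^j$.
\item If $\Delta$ ends at $t_{j+1}<T$, apply $P^{j+1}\mapsto P^{j+1}+P^0$, $q^0\mapsto q^0-q^{j+1}$, which is of the first type in \eqref{eq:ops}. Block $j+1$ was zero, so this stores $HM_{j+1}$ and keeps $q^0=0$.
\end{enumerate}
The invariant now holds for the next interval. The operations at time $T$ are omitted. The output of this local program solves \eqref{eq:fb}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fb}}
\label{app:fb}

\begin{proof}
Note that $h\le1$. All functions are extended by zero to negative times.

\textbf{Step 1: (Samples determine local averages)}
Let $\cD z=f$ with $f$ bounded and zero initial data, and put $Z(t)=e^{-\gamma t}\int_0^te^{\gamma t'}z(t')\,dt'$. Then $Z(t_i)=e^{-\gamma t_i}M_i$ and $(\partial_t+\gamma)\cD Z=f$. Let $\lambda_1=-\gamma$, and let $\lambda_2,\lambda_3$ be the roots of $\lambda^2+\gamma\lambda+2$. With $\beta_\lambda(t)=e^{\lambda t}\one_{[0,h]}(t)$, every locally Lipschitz function $Y$ satisfies
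\[
\big(\beta_\lambda*(\partial_t-\lambda)Y\big)(t)=Y(t)-e^{\lambda h}Y(t-h).
\]
Let $\beta=\beta_{\lambda_1}*\beta_{\lambda_2}*\beta_{\lambda_3}$, an exponential B-spline \cite{unser} supported in $[0,3h]$. Applying the identity three times shows that $(\beta*f)(t_j)$ is a fixed linear combination of $Z(t_j),\dots,Z(t_j-3h)$.

Moreover, $\beta\ge0$ and $\int\beta>0$. This is clear if the roots are real. Otherwise $\lambda_{2,3}=-\gamma/2\pm\mathrm{i}\nu$ with $0<\nu\le\sqrt2$, and
\[
(\beta_{\lambda_2}*\beta_{\lambda_3})(t)=e^{-\gamma t/2}\int_{\{t':\;t',\,t-t'\in[0,h]\}}\cos\big(\nu(2t'-t)\big)\,dt' .
\]
The integrand is positive, because $\nu|2t'-t|\le\sqrt2\,h<\pi/2$. Thus
\[
\bar f_j:=(\beta*f)(t_j)\Big/\int\beta
\]
is a weighted average of $f$ over $[t_j-3h,t_j]$, and also a fixed linear function of $M_1,\dots,M_j$.

\textbf{Step 2: (Reconstruction)}
For $b=(b_1,\dots,b_{J-1})\in(\R^r)^{J-1}$, let $u_b\in C_0$ be the piecewise linear function with
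\[
u_b(t_0)=u_b(t_1)=0,\qquad u_b(t_{j+1})=b_j\quad(1\le j<J).
\]
Its restriction to $[0,t_{j+1}]$ depends only on $b_1,\dots,b_j$. Define $\hat u=u_b$ with $b_j=\bar u_j$, and note that $\bar u_{-1}=\bar u_0=0$. For $t\in[t_j,t_{j+1}]$, the value $\hat u(t)$ is a convex combination of $\bar u_{j-1}$ and $\bar u_j$, and so an average of $u$ over $[t-5h,t]$. Hence $\|u-\hat u\|\le\varpi_u(5h)$.

\textbf{Step 3: (The force)}
Let $Q$ be a compact cube containing $(\bar u_1,\dots,\bar u_{J-1})$ for all $u\in K$. The family $\{\Phi(u_b):b\in Q\}$ is compact in $C_0$, and hence equicontinuous. So there is a mollifier $\rho\in C_c^\infty((0,\infty))$ such that $z_b=\rho*\Phi(u_b)$ satisfies $\|z_b-\Phi(u_b)\|\le\epsilon/2$ for all $b\in Q$. The function $z_b$ is smooth and has zero initial data. Put
\[
v_b=\cD z_b-u_b=(\cD\rho)*\Phi(u_b)-u_b .
\]
Then $v_b(t)$ is continuous on $[0,T]\times Q$. By causality, for $t\le t_{j+1}$ it depends only on $t$ and $b_1,\dots,b_j$. By uniform continuity and the Weierstrass theorem, we can divide each $[t_j,t_{j+1})$ into finitely many intervals $\Delta$, and find polynomial maps $G_\Delta$, with
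\[
|v_b(t)-G_\Delta(b_1,\dots,b_j)|\le\frac{\epsilon}{2T}\qquad(t\in\Delta,\ b\in Q).
\]

Given $u\in K$, take $b_j=\bar u_j$, let $v=G_\Delta(\bar u_1,\dots,\bar u_j)$ on $\Delta$, and solve $\cD z=u+v$. Then
\[
\cD(z-z_b)=(u-\hat u)+(v-v_b).
\]
The impulse response $k$ of $\cD$ satisfies $|k|\le1$, because $\dot k^2+2k^2$ starts at $1$ and does not increase. Hence $\|z-z_b\|\le T\|u-\hat u\|+\epsilon/2$, which gives the asserted bound.

\textbf{Step 4: (The force is a sampled feedback)}
We claim that each $\bar u_j$ is a fixed polynomial in $M_1,\dots,M_j$. By Step 1, $\bar u_j+\bar v_j$ is a linear function of these samples. The average $\bar v_j$ involves $v$ only before time $t_j$, so it is a polynomial in $\bar u_1,\dots,\bar u_{j-1}$. The claim follows by induction. Substituting into $G_\Delta$ gives polynomial maps $F_\Delta$ for which $z$ solves \eqref{eq:fb}.
\end{proof}

\subsection{Proof of the Theorems}
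\label{app:main}

Suppose that no two ports are synchronized, and that $J\ge T$ and $rJ\le N$. Apply Lemmas~\ref{lem:fb}, \ref{lem:local}, \ref{lem:address}, \ref{lem:global} and \ref{lem:vib} in this order. For every $\epsilon'>0$ we obtain $\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$ and $\delta>0$, some vibration with $\|s\|\le\delta$ gives
\begin{equation}
\label{eq:final}
\|\Phi(u)-z\|\le\|\Phi(u)-\Phi(\hat u)\|+T\|u-\hat u\|+\epsilon',\qquad\forall\,u\in K .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $u\in K_1$ we have $\|u-\hat u\|\le5T/J$. The upper bound follows from \eqref{eq:final}, since $\epsilon'$ is arbitrary.

For the lower bound, take the delay $\Phi(u)(t)=u(t-T/2)$, and fix any $s$ and $\eta$. Let $m=2J+4$, and divide $[0,T/2]$ into $m$ equal intervals. Let $\zeta_i$ be the tent function on the $i$-th interval, with slopes $\pm1$ and height $T/(4m)$. For $c=(c_1,\dots,c_m)\in(\R^r)^m$ with $\max_i|c_i|=1$, put $u^c=\sum_ic_i\zeta_i\in K_1$. These $c$ form a centrally symmetric topological sphere of dimension
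\[
rm-1=2r(J+1)+2r-1\ge2(N+r).
\]
By Lemma~\ref{lem:clusters}, the state at time $T/2$ lies in a fixed space of dimension $2(N+r)$. It depends continuously on $c$. By the Borsuk--Ulam theorem, there is a $c$ for which $u^c$ and $u^{-c}$ lead to the same state. Both inputs vanish afterwards, so their outputs agree on $[T/2,T]$. At some time in this interval, $\Phi(u^c)$ and $\Phi(u^{-c})$ differ by $T/(2m)$. One of the two errors is therefore at least $T/(4m)=T/(8J+16)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the network is infinite and no two ports are synchronized. Then $N=\infty$, so \eqref{eq:final} is available for every $J\ge T$. The compact set $K$ is equicontinuous, so $\sup_K\|u-\hat u\|\to0$ as $J\to\infty$. It follows that $\sup_K\|\Phi(u)-\Phi(\hat u)\|\to0$. Indeed, any sequence $u_J\in K$ has a convergent subsequence, the reconstructions $\hat u_J$ converge along it to the same limit, and $\Phi$ is continuous there. Taking $J$ large and $\epsilon'$ small gives \eqref{eq:goal}, together with the statement about $\eta$ and $\delta$.

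Conversely, suppose that ports $k\ne k'$ are synchronized. By Lemma~\ref{lem:clusters}, the input $u=0$ gives $z_k=z_{k'}$ for all $s$ and $\eta$. So the operator $\Phi(u)(t)=te_k$ cannot be approximated on $K=\{0\}$ with error less than $T/2$. If no two ports are synchronized but the network is finite, the lower bound of Theorem~\ref{thm:rate} rules out universality, since $K_1$ is compact.
\end{proof}

\end{document}
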